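\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\newcommand{\hF}{\widehat F}
\newcommand{\hQ}{\widehat Q}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Mc}{\mathcal M}
\newcommand{\kowcpi}{\texttt{KOWCPI}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Conditional Coverage Bound for\\ Kernel-Weighted Conformal Time-Series Prediction}
\author{Claude}
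\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lee, Xu, and Xie that, for strongly mixing residuals, the conditional coverage gap of their \kowcpi{} intervals is $O_p(h^2+(nh^w)^{-1/2})$ plus a discreteness term. A geometric series replaces the asymptotic analysis of the Reweighted Nadaraya-Watson weights, and the only mixing tool required is the classical covariance inequality. The proof accounts for the data-dependent endpoints of the interval, which the original argument treats as fixed, and shows that the discreteness term is negligible. An example shows that the smoothness hypothesis must be read locally uniformly in the response.
\end{abstract}

\section{Introduction}

Conformal prediction turns a point predictor into prediction sets with guaranteed marginal coverage when the data are exchangeable \citep{vovk}. Time series are rarely exchangeable, and one remedy is to weight the past residuals before taking their quantiles \citep{barber}. The \kowcpi{} method of \citet{lxx} learns these weights with the Reweighted Nadaraya-Watson (RNW) estimator. Its main guarantee, Theorem~4.9 of that paper, bounds the conditional coverage gap by $O_p(h^2+(nh^w)^{-1/2})+2\Delta$. Here $n$ is the sample size, $h$ the bandwidth, $w$ the window length, and $\Delta$ the largest weight.

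The weights are awkward to analyze because they depend on the whole sample through a Lagrange multiplier $\lambda$. The existing proof finds the leading asymptotic term of $\lambda$, substitutes it to obtain surrogate weights, and then expands three sums separately (Lemmas~3.1 and B.2--B.4 there). This yields an error rate for the estimated distribution function at a \emph{fixed} point. The rate is then applied at the two \emph{random} endpoints of the interval. That step needs a uniform rate, which is not established there.

In this paper, we avoid approximating the weights. They are proportional to $K_i/(1+\lambda^\top Z_i)$, where $K_i$ and $Z_i$ are bounded functions of the $i$th observation. As soon as $\|\lambda\|$ is below a fixed constant, a geometric series moves $\lambda$ outside the sum over observations. What remains are ordinary centered sums.

The contributions are as follows.
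\begin{itemize}[itemsep=0em]
\item Two short lemmas (Lemmas~\ref{lem:cov} and~\ref{lem:weights}) and Taylor's theorem give the fixed-point rate. They use no rate for $\lambda$, no surrogate weights, and no asymptotic bias or variance formulas.
\item A fourth-moment calculation (Lemma~\ref{lem:grid}) supplies the missing uniformity, with no logarithmic loss and under the original mixing and bandwidth conditions.
\item The same argument gives $\Delta=O_p((nh^w)^{-1})$. The whole gap is therefore $O_p(h^2+(nh^w)^{-1/2})$, whereas \citet{lxx} left its rate open.
\end{itemize}

\subsection{Literature}

\paragraph{RNW quantile regression}
The estimator is due to \citet{hall}, who designed its constraint to cancel the linear term of the bias. \citet{cai} analyzed it under strong mixing. The proof of \citet{lxx} follows \citet{cai} and \citet{salha}, and is the only earlier proof of the coverage bound that we know. The dual form of the weights is standard in empirical likelihood \citep{owen}. We locate the multiplier by maximizing over a small ball, as in \citet{newey}.

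\paragraph{Empirical processes under mixing}
The probabilistic devices below are classical. Splitting a covariance sum into short and long lags is from \citet{masry}, and also appears in the original proof. Random signs and dyadic intervals are used for empirical distribution functions by \citet[Chapter~7]{rio}. Cutting a product at its largest time gap is the moment method of \citet{doukhan} and earlier authors. \citet{alvarez} bound local empirical processes uniformly over many more parameters; their main theorem assumes exponential mixing and carries logarithmic factors.

\paragraph{Time-series conformal prediction}
\citet{he} bound the conditional coverage error of ordinary Nadaraya-Watson quantiles at fixed levels under $\beta$-mixing. They require joint densities only beyond a fixed lag, as we do. \citet{dai} study geometrically ergodic Markov processes through a uniform bound, with a logarithmic factor, for a smoothed kernel estimator. These results concern different intervals and assume stronger forms of mixing.

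\section{Problem Setup}\label{sec:setup}

Features $X_t$ and real responses $Y_t$ arrive in sequence, and a given predictor $\hat f$ has residuals $\hat\varepsilon_t=Y_t-\hat f(X_t)$. For a window length $w\ge1$, put
\[
\tX_i=(\hat\varepsilon_{i+w-1},\dots,\hat\varepsilon_i),\qquad \tY_i=\hat\varepsilon_{i+w},\qquad V_i=(\tX_i,\tY_i).
\]
The process $(V_i)$ is stationary. We write $g$ for the density of $\tX_i$ and $F(y|u)=\P(\tY_i\le y\mid\tX_i=u)$. For an interval $I$, $F(I|u)$ denotes its conditional probability.

The task is to predict $Y_t$ at level $1-\alpha$ from the $n$ most recent pairs, which by stationarity we label $V_1,\dots,V_n$. As in the original theorem, the value $x\in\R^w$ of the current residual window is held fixed as $n\to\infty$.

\section{Method}

We recall the construction of \citet{lxx} in rescaled notation.

\subsection{Reweighted Nadaraya-Watson estimator}

Given a kernel $K$ and a bandwidth $h$, let
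\[
U_i=(\tX_i-x)/h,\qquad K_i=K(U_i),\qquad Z_i=U_iK_i .
\]
Let $(p_i)$ maximize $\sum_{i=1}^n\log p_i$ among probability vectors with $\sum_ip_iZ_i=0$, and define
\[
W_i=\frac{p_iK_i}{\sum_kp_kK_k},\qquad \hF(y)=\sum_{i=1}^nW_i\one(\tY_i\le y).
\]
By construction,
\begin{equation}\label{eq:balance}
W_i\ge0,\qquad \sum_iW_i=1,\qquad \sum_iW_iU_i=0 .
\end{equation}
We will see that these weights exist with probability tending to one, so the convention used otherwise does not matter. Algorithm~1 of \citet{lxx} imposes only the first coordinate of the constraint. This makes no difference when $w=1$, and Remark~\ref{rem:first} treats that version for larger $w$.

\subsection{RNW for conformal prediction}

Let $\hQ_\beta=\inf\{y:\hF(y)\ge\beta\}$, and let $\beta^*$ be any minimizer of $\hQ_{1-\alpha+\beta}-\hQ_\beta$ over $\beta\in[0,\alpha]$. The \kowcpi{} interval is $\hat f(X_t)+[\hQ_{\beta^*},\hQ_{1-\alpha+\beta^*}]$. Its \emph{conditional coverage} and \emph{discrete gap} are
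\[
\Gamma_n=F\big([\hQ_{\beta^*},\hQ_{1-\alpha+\beta^*}]\,\big|\,x\big),\qquad \Delta=\max_iW_i .
\]
The random variable $\Gamma_n$ is the quantity that \citet{lxx} denote by $\P(Y_t\in\widehat C^\alpha_{t-1}(x_t)\mid X_t=x_t)$; see the first two equalities in the proof of their Theorem~4.9. Thus the fitted interval is evaluated under the law of a residual given its window. Conditioning on an arbitrary exogenous feature cannot be intended. For example, if $\hat f=0$ and $Y_t=X_t+\zeta_t$, with all $X_t,\zeta_t$ independent standard normal, then the interval ignores $X_t$ and undercovers when $X_t$ is large.

\section{Theory}

We state the assumptions and results here. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Conditional coverage}

Let $\alpha(d)$ be the supremum of $|\P(A\cap A')-\P(A)\P(A')|$ over all $i$, $A\in\sigma(V_k:k\le i)$, and $A'\in\sigma(V_k:k\ge i+d)$.

\begin{assumption}[Mixing]\label{as:mix}
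For some $\delta>0$, $\alpha(d)=O(d^{-(2+\delta)})$.
\end{assumption}

\begin{assumption}[Conditional CDF and densities]\label{as:smooth}\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0em]
\item Each map $u\mapsto F(y|u)$ is of class $C^2$, with first and second derivatives bounded on compact sets of $(y,u)$.
\item The density $g$ is positive and continuous at $x$.
\item For $i>w$, the pair $(\tX_1,\tX_i)$ has a density $g_{1,i}$, and $|g_{1,i}(u,v)-g(u)g(v)|$ is bounded uniformly in $i,u,v$.
\end{enumerate}
\end{assumption}

In place of (i), \citet{lxx} ask for continuous partial derivatives in $u$ up to order two. If continuity is understood in $(y,u)$, this implies (i). If it is understood only for each fixed $y$, their theorem is false, as Proposition~\ref{prop:example} shows.

Condition (iii) is weaker than theirs, which is imposed for all $i\ge2$. Overlapping windows share a coordinate and have no joint density, so the original condition can hold only when $w=1$. Their condition $0<F<1$ is not needed.

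\begin{assumption}[Kernel]\label{as:kernel}
$K$ is a bounded, compactly supported density on $\R^w$, with $\int uK(u)\,du=0$ and $\int uu^\top K^2(u)\,du=\nu_2I_w$ for some $\nu_2>0$.
\end{assumption}

\begin{assumption}[Bandwidth]\label{as:band}
$h\to0$ and $nh^{w(1+2/\delta)}\to\infty$.
\end{assumption}

The coverage bound follows from an estimate that is uniform in the response.

\begin{prop}[Uniform rate of the RNW estimator]\label{prop:uniform}
Under Assumptions~\ref{as:mix}--\ref{as:band}, for every $b>0$,
\[
\sup_{|y|\le b}|\hF(y)-F(y|x)|=O_p\big(h^2+(nh^w)^{-1/2}\big).
\]
\end{prop}

\begin{thm}[Conditional coverage gap]\label{thm:main}
Under Assumptions~\ref{as:mix}--\ref{as:band}, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:main}
|\Gamma_n-(1-\alpha)|\le O_p\big(h^2+(nh^w)^{-1/2}\big)+2\Delta .
\end{equation}
Moreover $\Delta=O_p((nh^w)^{-1})$. Hence the last term can be dropped, and $\Gamma_n\to1-\alpha$ in probability.
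\end{thm}

Inequality \eqref{eq:main} is Theorem~4.9 of \citet{lxx}.

\subsection{The smoothness condition}

The next result is not used in proving the theorem. It shows that the local boundedness in Assumption~\ref{as:smooth}(i) cannot be omitted.

\begin{prop}[Smoothness at each fixed response is not enough]\label{prop:example}
Let $\alpha\in(0,1)$, $w=1$, $x=0$, $h=n^{-1/5}$, and let $K$ be the Epanechnikov kernel. There are a stationary Markov chain of residuals and a constant $\kappa>0$ with the following properties. Each $F(y|\cdot)$ is infinitely differentiable, $0<F<1$, and all the assumptions above hold except the local boundedness in Assumption~\ref{as:smooth}(i). Nevertheless,
\[
\P(\Gamma_n\le1-\alpha-\kappa h/2)\to1,
\]
while the right-hand side of \eqref{eq:main} is $O_p(h^2)$.
\end{prop}

\section{Conclusion}

The coverage bound for \kowcpi{} rests on two properties of its weights. They balance the covariates exactly, which controls the bias. They are also power series in a small multiplier, which reduces the noise to ordinary sums. Like the original theorem, the result concerns a fixed window value and a deterministic bandwidth; data-driven choices of $h$ and $w$ are not covered.

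\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs}\label{app:proofs}

Write
\[
q=h^w,\qquad N=nq,\qquad r=h^2+N^{-1/2},\qquad a=2+\delta,\qquad \ell=q^{-2/a}.
\]
By Assumption~\ref{as:band}, $N\to\infty$ and $r\to0$. Throughout, $n$ is large. The positive constants $C,c$ may change from line to line and depend only on the process, $K$, $x$, and $b$. Let $\mathbb B$ be a ball centered at $0$ that contains the support of $K$. Put $A_i=\{U_i\in\mathbb B\}$, and let $\Phi$ be the set of measurable functions $\varphi$ with $|\varphi|\le\one_{\mathbb B}$.

We quote one result \citep[Theorem~17.2.1]{ibragimov}. If $f$ and $f'$ are bounded by $1$ and are functions of $(V_k)_{k\le i}$ and $(V_k)_{k\ge i+d}$ respectively, then $|\Cov(f,f')|\le4\alpha(d)$.

\subsection{Proof of conditional coverage (Proposition~\ref{prop:uniform} and Theorem~\ref{thm:main})}

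Set $\theta_d=q$ for $0\le d<w$, and $\theta_d=\min(q^2,d^{-a})=q^2\min\{1,(\ell/d)^a\}$ for $d\ge w$. Splitting the sum at $\ell$ gives
\begin{equation}\label{eq:theta}
\sum_{d\ge w}\theta_d\le Cq^2\ell=Cq^{1+\delta/a}.
\end{equation}

\begin{lem}[Covariances]\label{lem:cov}
Let $(f_I)$ and $(f'_I)$ be finite families of functions of $(V_k)_{k\le i}$ and $(V_k)_{k\ge i+d}$ respectively, with $\sum_I|f_I|\le\one_{A_i}$ and $\sum_I|f'_I|\le\one_{A_{i+d}}$. Then $\sum_I|\Cov(f_I,f'_I)|\le C\theta_d$.
\end{lem}

\begin{proof}
For a single pair, the absolute covariance is at most $\P(A_i\cap A_{i+d})+\P(A_i)^2$. By Assumption~\ref{as:smooth}(ii)--(iii), this is at most $Cq$, and at most $Cq^2$ if $d\ge w$. The bound $4\alpha(d)$ then completes this case. For a family, let $s_I$ be the sign of $\Cov(f_I,f'_I)$. Apply the single-pair bound to $\sum_I\sigma_Is_If_I$ and $\sum_I\sigma_If'_I$, and average over all choices of $\sigma_I=\pm1$. The cross terms cancel.
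\end{proof}

Together with \eqref{eq:theta}, the lemma gives
\begin{equation}\label{eq:var}
\Var\Big(\sum_{i=1}^nf(V_i)\Big)\le CN\qquad\text{whenever }|f(V_i)|\le\one_{A_i}.
\end{equation}
In particular, for each $\varphi\in\Phi$,
\begin{equation}\label{eq:lln}
\frac1N\sum_i\varphi(U_i)=\int\varphi(u)g(x+hu)\,du+O_p(N^{-1/2})\ \xrightarrow{\ p\ }\ g(x)\int\varphi .
\end{equation}

The next lemma removes the random weights. Let $e_i(y)=\one(\tY_i\le y)-F(y|\tX_i)$, which has mean zero given $\tX_i$. For a nonrandom finite set $\Yc\subset\R$, possibly depending on $n$, define
\[
\Mc(\Yc)=\sup_{\varphi\in\Phi}\ \E\max_{y\in\Yc}\Big|\sum_i\varphi(U_i)e_i(y)\Big| .
\]
The supremum is outside the expectation, so \eqref{eq:var} gives $\Mc(\{y\})\le C\sqrt N$ for every $y$.

\begin{lem}[Weights]\label{lem:weights}
With probability tending to one, the weights exist and equal
\[
W_i=\frac{K_i}{D(1+\lambda^\top Z_i)},\qquad\text{where }\lambda=o_p(1)\text{ and }D/N\xrightarrow{\ p\ }g(x).
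\]
Moreover, $\Delta=O_p(1/N)$ and $\max_{y\in\Yc}|\sum_iW_ie_i(y)|=O_p(\Mc(\Yc)/N)$.
\end{lem}

\begin{proof}
Let $z=\sup_u\|u\|K(u)$ and $\rho=1/(2wz)$. Let $\lambda$ maximize $L(\lambda)=\sum_i\log(1+\lambda^\top Z_i)$ over $\|\lambda\|\le\rho$. Since $\log(1+t)\le t-t^2/4$ for $|t|\le1/2$,
\begin{equation}\label{eq:lambda}
0=L(0)\le L(\lambda)\le\lambda^\top\sum_iZ_i-\frac14\lambda^\top\Big(\sum_iZ_iZ_i^\top\Big)\lambda .
\end{equation}
By \eqref{eq:lln}, $N^{-1}\sum_iZ_i\to0$ and $N^{-1}\sum_iZ_iZ_i^\top\to g(x)\nu_2I_w$ in probability. Hence $\lambda=o_p(1)$.

With probability tending to one, $\lambda$ is therefore interior and $\nabla L(\lambda)=0$. The numbers $p_i=1/\{n(1+\lambda^\top Z_i)\}$ then satisfy $\sum_ip_iZ_i=0$ and $\sum_ip_i=\sum_ip_i(1+\lambda^\top Z_i)=1$. They form the unique maximizer, because any other feasible $p'$ has
\[
\sum_i\log(p'_i/p_i)<\sum_i(p'_i/p_i-1)=0 .
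\]
This gives the formula for $W_i$, with $D=(1+o_p(1))\sum_iK_i$. The claims on $D$ and $\Delta$ follow from \eqref{eq:lln}.

Now expand $(1+\lambda^\top Z_i)^{-1}=\sum_{k\ge0}(-\lambda^\top Z_i)^k$. Multiplied out, $K_i(\lambda^\top Z_i)^k$ is a sum of $w^k$ terms. Each is $\varphi(U_i)$ for a nonrandom $\varphi\in\Phi$, times a coefficient that does not depend on $i$ and has modulus at most $\|K\|_\infty(\rho z)^k$. Thus
\[
\E\max_{y\in\Yc}\Big|\sum_i\frac{K_ie_i(y)}{1+\lambda^\top Z_i}\Big|\le\|K\|_\infty\sum_{k\ge0}(w\rho z)^k\,\Mc(\Yc)=2\|K\|_\infty\Mc(\Yc).
\]
Dividing by $D$ finishes the proof.
\end{proof}

So far Assumption~\ref{as:smooth}(i) has not been used, and we already have $\sum_iW_ie_i(y)=O_p(N^{-1/2})$ at any nonrandom $y$. To handle random endpoints, we need the same bound on a grid.

First note that $F(\cdot|x)$ is continuous. Indeed, the jump $F(y|u)-F(y-|u)$ is Lipschitz in $u$ near $x$, by Assumption~\ref{as:smooth}(i). It vanishes for almost every such $u$, because $g>0$ near $x$ and $\tY_1$, a coordinate of $\tX_2$, has no atoms. So it vanishes at $x$. Given $b>0$, we may therefore put $J=\lceil\log_2(1/r)\rceil$ and choose points $-b=y_0\le\dots\le y_{2^J}=b$ that cut $(-b,b]$ into cells of equal $F(\cdot|x)$-probability.

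\begin{lem}[Maximum over the grid]\label{lem:grid}
$\Mc(\{y_0,\dots,y_{2^J}\})\le C\sqrt N$.
\end{lem}

\begin{proof}
Fix $\varphi\in\Phi$ and a level $0\le j\le J$. Let $I$ range over the $2^j$ disjoint intervals obtained by merging the cells in consecutive groups of $2^{J-j}$. Put
\[
\xi_i^I=\varphi(U_i)\{\one(\tY_i\in I)-F(I|\tX_i)\},\qquad S_I=\sum_i\xi_i^I,\qquad v_I=\sum_{1\le i\le k\le n}|\E\,\xi_i^I\xi_k^I| .
\]
Then $\E\xi_i^I=0$ and $\sum_I|\xi_i^I|\le2\cdot\one_{A_i}$. We claim that
\begin{equation}\label{eq:fourth}
\sum_I\E S_I^4\le CN^22^{-cj}.
\end{equation}
We will use that $h$, $1/N$, and $1/n$ are each at most $C2^{-cj}$, because $r\le2^{1-j}$.

Expand $S_I^4$, order each quadruple of times, and cut it at its first largest gap $d$ between consecutive times. The expectation of the product is the covariance of the two pieces plus the product of their means. The latter vanishes unless each piece has two factors. At most $3n(d+1)^2$ nondecreasing quadruples have largest gap $d$, so Lemma~\ref{lem:cov} gives
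\begin{equation}\label{eq:cut}
\sum_I\E S_I^4\le24\sum_Iv_I^2+Cn\sum_{d=0}^n(d+1)^2\theta_d .
\end{equation}

Consider the first term. Lemma~\ref{lem:cov} and \eqref{eq:theta} give $\sum_Iv_I\le CN$. On $A_i$ we have $F(I|\tX_i)\le2^{-j}+Ch$, so $\E(\xi_i^I)^2\le Cq(2^{-j}+h)$. Use Cauchy--Schwarz at lags below $w$, and Lemma~\ref{lem:cov} with \eqref{eq:theta} at the other lags, to get
\[
v_I\le CN(2^{-j}+h+q^{\delta/a})\le CN2^{-cj}.
\]
Hence $\sum_Iv_I^2\le CN^22^{-cj}$.

For the second term, let $s=\min(a,3)$. When $w\le d\le n$, we have $d^2\theta_d\le q^2\ell^sd^{2-s}\le q^2\ell^sn^{3-s}/d$. The second term of \eqref{eq:cut} is therefore at most
\[
CN^2\big(N^{-1}+\ell^sn^{2-s}\log n\big).
\]
Assumption~\ref{as:band} gives $1/q\le n^{\delta/a}$, so $\ell\le n^{2\delta/a^2}$. If $s=a$, then $\ell^sn^{2-s}\le n^{-\delta^2/a}$. If $s=3$, then $\ell^sn^{2-s}\le n^{-1/4}$, since $a^2\ge8\delta$. This proves \eqref{eq:fourth}.

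By the binary expansion of $k$, each $(y_0,y_k]$ is a disjoint union of at most one interval from each level. Consequently,
\[
\E\max_k\Big|\sum_i\varphi(U_i)e_i(y_k)\Big|\le\Mc(\{y_0\})+\sum_{j=0}^J\Big(\sum_{I\text{ of level }j}\E S_I^4\Big)^{1/4}\le C\sqrt N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Write
\begin{equation}\label{eq:split}
\hF(y)-F(y|x)=\sum_iW_i\{F(y|\tX_i)-F(y|x)\}+\sum_iW_ie_i(y).
\end{equation}
Only points with $\|\tX_i-x\|\le Ch$ carry weight, and \eqref{eq:balance} cancels the linear Taylor term. So the first sum is at most $Ch^2$ in absolute value for all $|y|\le b$. By Lemmas~\ref{lem:weights} and~\ref{lem:grid}, the second sum is $O_p(N^{-1/2})$ uniformly on the grid. Since $\hF$ and $F(\cdot|x)$ are monotone, passing from the grid to $[-b,b]$ costs at most $2^{-J}\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
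Choose $b$ so that $F(-b|x)$ and $1-F(b|x)$ are both less than $\min(\alpha,1-\alpha)/2$. By Proposition~\ref{prop:uniform}, the same holds for $\hF$ with probability tending to one. On that event, the candidate interval with $\beta=\alpha/2$ lies in $[-b,b]$, so the selected interval has length at most $2b$. Also $\hQ_{\beta^*}\le\hQ_\alpha\le b$ and $\hQ_{1-\alpha+\beta^*}\ge\hQ_{1-\alpha}\ge-b$. Both endpoints therefore lie in $[-3b,3b]$.

Any two residuals are coordinates of one window or of two disjoint windows, so they have a joint density. Almost surely, then, there are no ties, the jumps of $\hF$ are the weights, and $|\hF(\hQ_\beta)-\beta|\le\Delta$ for all $\beta$. Since $F(\cdot|x)$ is continuous,
\begin{align*}
|\Gamma_n-(1-\alpha)|&=\big|F(\hQ_{1-\alpha+\beta^*}|x)-F(\hQ_{\beta^*}|x)-(1-\alpha)\big|\\
&\le2\sup_{|y|\le3b}|\hF(y)-F(y|x)|+2\Delta .
\end{align*}
Proposition~\ref{prop:uniform} gives \eqref{eq:main}, and Lemma~\ref{lem:weights} bounds $\Delta$.
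\end{proof}

\begin{remark}[Balancing only the first coordinate]\label{rem:first}
For $w\ge2$, the theorem also holds for this version of the weights if $g$ is differentiable at $x$, a property that \citet{lxx} use in their Lemma~B.2. Restrict $\lambda$ to the first coordinate axis in Lemma~\ref{lem:weights}. The only further change is that the linear Taylor term $h\nabla_uF(y|x)^\top\sum_iW_iU_i$ no longer vanishes. By \eqref{eq:lln}, $N^{-1}\sum_iZ_i=O_p(h+N^{-1/2})$. By \eqref{eq:lambda}, the same bound holds for $\lambda$, and hence for $\sum_iW_iU_i=D^{-1}\sum_iZ_i/(1+\lambda^\top Z_i)$. The linear term is thus $O_p(r)$, uniformly for $|y|\le b$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:example}}

\begin{proof}
Put $\gamma=\alpha/2$ and $m=(1-\alpha)/\gamma$. Let $g\le\gamma$ be a positive continuous density that equals $\gamma$ on $[-m,1]$, and let $G$ be its distribution function. Let $\psi$ be a smooth nonnegative bump supported in $(0,1/2)$, minus its translate by $1/2$. Then $\int\psi=0$, and $\int K\psi>0$ because $K$ is strictly decreasing on $[0,1]$. Define
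\[
F(y|u)=G(y)+\eta B(u,y),\qquad
B(u,y)=\begin{cases}y(1-y)\,\psi(u/y),&0<y<1,\\0,&\text{otherwise.}\end{cases}
\]
This is smooth in $u$ for every fixed $y$, and $F(\cdot|0)=G$.

The function $B$ is Lipschitz in $y$, uniformly in $u$, and vanishes outside $[0,1]^2$. So for small $\eta>0$, $F$ is a transition kernel whose density lies between $g(y)/2$ and $3g(y)/2$. It preserves $g$, since $\int B(u,y)g(u)\,du=0$. Take the residuals to be the corresponding stationary chain. The lower bound on the transition density is Doeblin's condition, so the chain mixes geometrically and we may take $\delta=1$. All multi-step transition densities obey the same two bounds, which gives Assumption~\ref{as:smooth}(iii).

Here $N^{-1/2}=h^2$. Lemma~\ref{lem:weights} applies, as it does not use Assumption~\ref{as:smooth}(i), and gives $\Delta=O_p(h^4)$. With \eqref{eq:lln}, it also gives $\sum_iW_i\psi(U_i)\to\int K\psi$ in probability. Let $\kappa=\eta\int K\psi$ and $y_-=-m+h+\kappa h/(2\gamma)$, which lies in $(-m,0)$ for large $n$. We have $B(\tX_i,h)=h(1-h)\psi(U_i)$ and $B(\cdot,y_-)=0$. Applying \eqref{eq:split} and Lemma~\ref{lem:weights} at these two nonrandom points yields
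\[
\hF(h)-\hF(y_-)=\gamma(h-y_-)+\kappa h+o_p(h)=1-\alpha+\kappa h/2+o_p(h).
\]
With probability tending to one, the level $\beta=\hF(h)-(1-\alpha)$ thus lies in $(\hF(y_-),\alpha]$, and then $y_-\le\hQ_\beta\le\hQ_{1-\alpha+\beta}\le h$. The selected interval is no longer than this one, and $F(\cdot|0)$ has density at most $\gamma$. Therefore $\Gamma_n\le\gamma(h-y_-)=1-\alpha-\kappa h/2$.
\end{proof}

\end{document}
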